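\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ns}[1]{\|#1\|_{(s)}}
\newcommand{\np}[1]{\|#1\|_{+}}

\title{Dimension-Free Complexity of a Preconditioned Primal-Dual\\
Newton Conjugate Gradients Method for\\ Compressed Sensing under Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the primal-dual Newton conjugate gradients method (pdNCG) for recovering signals that are compressible in a tight frame of arbitrary coherence and redundancy. The method is applied to the balanced $\ell_1$ formulation, which equals the $\ell_1$-analysis problem when the frame is an orthonormal basis. It uses step lengths in $[1/3,1]$ and a prescribed continuation that stops at the noise level. Assume that the restricted isometry constant adapted to the frame is below a small absolute constant. We prove that a diagonal preconditioner then clusters all eigenvalues at every iteration. Moreover, $O(\log(1/\varepsilon))$ Newton steps, of one conjugate gradients iteration each, recover the signal to relative accuracy $\varepsilon$, up to the usual noise and compressibility terms. With unit steps and more accurate solves, $O(\log(1/\varepsilon))$ further steps approximate the minimizer itself. The constants depend neither on the dimensions nor on how small the smoothing parameter is. This is achieved by lowering the smoothing parameter once inside each continuation stage. If it is kept fixed, a doubly logarithmic dependence on it is unavoidable.
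\end{abstract}

\section{Introduction}

In compressed sensing (CS), a signal $\tilde x\in\R^n$ has to be estimated from
$$
b=A\tilde x+e,
$$
where $A\in\R^{m\times n}$ has few rows and $e$ is noise. It is known in advance that $W\T\tilde x$ has few significant entries for a given dictionary $W\in\R^{n\times l}$. A standard estimate is a solution of the $\ell_1$-analysis problem
\begin{equation}\label{analysis}
\mbox{minimize}\quad c\|W\T x\|_1+\tfrac12\|Ax-b\|_2^2 .
\end{equation}

Dassios, Fountoulakis and Gondzio \cite{DFG} smooth the $\ell_1$-norm with a parameter $\mu$ and apply the primal-dual Newton method of Chan, Golub and Mulet \cite{CGM}. They solve the linear systems by preconditioned conjugate gradients (PCG) and decrease $c$ and $\mu$ by continuation. In their total-variation experiments the running time grows about linearly with the dimension and changes little between $\mu=10^{-7}$ and $\mu=10^{-13}$. The preconditioner works from the first iteration, although their spectral analysis describes only the limit. For redundant frames, such as Gabor frames, they find it expensive to apply.

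These observations raise a basic question. Can this second-order method be guaranteed to solve a CS problem with a number of matrix-vector products that depends neither on the dimensions nor on $\mu$? We give a positive answer for tight frames, in the formulation of Section~\ref{sec:form}.

\subsection{Conditions on the CS matrices}

Throughout, $W$ is real and $WW\T=I_n$. No bound on its coherence or on $l/n$ is assumed. A complex $W$ with orthonormal rows is first replaced by $[\mathrm{Re}\,W,\ \mathrm{Im}\,W]$, which also has orthonormal rows, and all hypotheses then refer to this real matrix. We fix a sparsity level $q\ge1$ with $4q\le l$.

\begin{definition}[W-RIP \cite{CENR}]\label{def:rip}
We denote by $\delta$ the least number such that
$$
\big|\,\|AWh\|_2^2-\|Wh\|_2^2\,\big|\le\delta\|Wh\|_2^2
$$
whenever $h\in\R^l$ has at most $4q$ nonzero entries.
\end{definition}

Let $\sigma_q(y)$ be the $\ell_1$-norm of $y$ without its $q$ largest entries, and put
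$$
\nu:=\|e\|_2+\frac{\sigma_q(W\T\tilde x)}{\sqrt q}.
$$
For small $\delta$, $\ell_1$-analysis minimization recovers $\tilde x$ with an error of order $\nu$ \cite{CENR}. This is the accuracy that we aim for. In all statements below, $\nu$ may be replaced by any upper bound on it.

\subsection{Contribution}

Assume that $\delta$ is below an absolute constant. We prove the following for pdNCG applied to the balanced problem \eqref{balanced}, with step lengths in $[1/3,1]$ and the continuation of Section~\ref{sec:cont}, which keeps $c\ge20\nu/\sqrt q$ and $\mu\le cq/l$.

First, the preconditioner is diagonal, and all eigenvalues of the preconditioned matrix are $1+O(\delta)$ at every iteration, starting from zero (Theorems~\ref{thm:prec} and~\ref{thm:main}).

Second, $O(\log(1/\varepsilon))$ Newton steps with one PCG iteration each give an error of order $\nu+\varepsilon\|b\|_2$ (Corollary~\ref{cor:main}). With unit steps, suitably small $\mu$ and $O(\log(1/\varepsilon))$ PCG iterations per step, the method also approximates the minimizer of \eqref{balanced} at an absolute linear rate (Theorem~\ref{thm:min}). Neither strict complementarity nor a lower bound on the nonzero coefficients is needed.

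Third, we identify the source of the robustness in $\mu$. Once the dual variables have marked the components that ought to grow, a sharp \emph{decrease} of $\mu$ releases all of them in one step. Without such a decrease, the dependence on $\mu$ is doubly logarithmic. Without the dual variables, Theorem~\ref{thm:main} fails even for $A=I$ (Proposition~\ref{prop:lower}).

The results fall short of the full setting of \cite{DFG} in several respects. For redundant $W$ we minimize \eqref{balanced} and not \eqref{analysis}, although the recovery guarantee has the same form. The isotropic total-variation objective is not covered, nor is backtracking without a lower bound on the step length. We assume exact arithmetic, and our absolute constants are far too pessimistic for practical use.

\subsection{Existing complexity bounds}

The worst-case bound for pdNCG in \cite{FG} depends on the condition number of the smoothed problem and is polynomial in $1/\mu$. Interior point methods have bounds of order $\sqrt l\log(1/\varepsilon)$, as does the recent smoothing Newton method in \cite{DDLZ}. Under null space properties, which are weaker than restricted isometry, the bounds are of order $l\log(1/\varepsilon)$ for reweighted least squares with $W=I$ \cite{KMS} and $\sqrt{l/q}\log(1/\varepsilon)$ for restarted first-order smoothing \cite{NA}. The active-set Newton method in \cite{FJL} is analysed for a restricted isometry constant of order $q^{-1/2}$.

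Dimension-free rates are known for methods that threshold their iterates, such as proximal gradient homotopy \cite{XZ} and hard thresholding with frames \cite{Foucart}. Our recovery bound matches those rates and does not improve on them. To our knowledge it is the first bound of this kind for a Newton method on a smoothed $\ell_1$-norm, whose iterates are dense and whose matrices become arbitrarily ill-conditioned as $\mu\to0$.

Several ideas are borrowed. Replacing the Gram matrix by a multiple of the identity is the preconditioning technique of \cite{FGZ,DFG}. The balanced formulation comes from \cite{CCS,STY}, and W-RIP is used on frame coefficients in \cite{Foucart}. Continuation serves to keep iterates sparse in \cite{XZ}.

\subsection{Organization and notation}

Sections~\ref{sec:form} and~\ref{sec:method} describe the problem and the method. Section~\ref{sec:prec} treats the preconditioner, Section~\ref{sec:cont} the recovery bound, and Section~\ref{sec:min} accurate minimization. Section~\ref{sec:dual} gives the lower bounds.

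We set $s:=2q$ and use two norms on $\R^l$:
$$
\ns{p}:=\max_{|S|=s}\|p_S\|_2,\qquad \np{h}:=\|h\|_2+\frac{\|h\|_1}{\sqrt s}.
$$
Both are monotone in the absolute values of the entries. Absolute values, products, maxima and inequalities between vectors are componentwise. The indicator vector of a set $S$ is $\one_S$, the all-ones vector is $\one$, and $P$ is the componentwise projection onto $[-1,1]$. The letter $C$ denotes an absolute constant whose value may change. Directly from the definitions,
\begin{equation}\label{norms}
\ns{\max_{1\le k\le J}|p^k|}\le\sqrt J\max_{1\le k\le J}\ns{p^k},
\qquad
\np{p\one_S}\le4\ns{p}\quad\mbox{if }|S|\le2s.
\end{equation}

\section{Balanced formulation and pseudo-Huber regularization}\label{sec:form}

If $W$ is redundant, the entries of $W\T x$ cannot vary independently, and the preconditioner of \cite{DFG} has no simple inverse. We therefore take the coefficients as unknowns and penalize their distance from the range of $W\T$:
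\begin{equation}\label{balanced}
\mbox{minimize}\quad f_c(y):=c\|y\|_1+\tfrac12\|AWy-b\|_2^2+\tfrac12\|(I-W\T W)y\|_2^2 .
\end{equation}
The estimate of the signal is $x=Wy$. For square $W$ the last term vanishes and \eqref{balanced} is \eqref{analysis} in rotated coordinates. The smooth function $f_c^\mu$ is obtained by replacing $\|y\|_1$ with $\sum_i((\mu^2+y_i^2)^{1/2}-\mu)$.

The quadratic part of $f_c$ has the positive semidefinite Hessian $I-M$, where
$$
M:=W\T(I-A\T A)W .
$$
Let $\tilde y:=W\T\tilde x$, let $\bar y$ retain the $s$ largest entries of $\tilde y$, and set $\bar e:=W\T A\T b-(I-M)\bar y$. The gradient of the quadratic part at $y$ is then
\begin{equation}\label{quadgrad}
(I-M)(y-\bar y)-\bar e .
\end{equation}

\begin{lemma}\label{lem:rip}
Let $\delta\le1/2$. For all $h,p\in\R^l$,
$$
|p\T h|\le\ns p\np h,\qquad \ns{Mh}\le\delta\np h .
$$
Moreover, $\np{\tilde y-\bar y}\le2\nu$ and $\ns{\bar e}\le3\nu$.
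\end{lemma}

\begin{proof}
We use the standard splitting $h=\sum_jh^j$ into blocks of $s$ entries in order of decreasing magnitude. Since $\|h^{j+1}\|_2\le\|h^j\|_1/\sqrt s$, we have $\sum_j\|h^j\|_2\le\np h$, which gives the first inequality. By Definition~\ref{def:rip} and $\|W\|_2=1$, every principal submatrix of $M$ of order $2s$ has norm at most $\delta$. Hence $\ns{Mh^j}\le\delta\|h^j\|_2$, and the second inequality follows.

The entries of $\tilde y-\bar y$ are at most $\sigma_q(\tilde y)/q$ in magnitude, and its $\ell_1$-norm is at most $\sigma_q(\tilde y)$. Thus $\np{\tilde y-\bar y}\le2\sigma_q(\tilde y)/\sqrt q$. Testing against $s$-sparse vectors shows that
\begin{equation}\label{adjoint}
\ns{W\T A\T e'}\le\sqrt{1+\delta}\,\|e'\|_2\qquad\mbox{for all }e'\in\R^m .
\end{equation}
Finally, $(I-M)\tilde y=W\T A\T A\tilde x$, so $\bar e=W\T A\T e+(I-M)(\tilde y-\bar y)$. Therefore
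$\ns{\bar e}\le\sqrt{1+\delta}\|e\|_2+(1+\delta)\np{\tilde y-\bar y}\le3\nu$.
\end{proof}

The parameters will always satisfy
\begin{equation}\label{params}
c\ge\frac{20\nu}{\sqrt q},\qquad 0<\mu\le\frac{cq}{l}.
\end{equation}
There is no positive lower bound on $\mu$. By Lemma~\ref{lem:rip} and $\np\one\le2l/\sqrt s$, these conditions imply
\begin{equation}\label{small}
\ns{\bar e}\le\tfrac18c\sqrt s,\qquad\np{\mu\one}\le c\sqrt s .
\end{equation}

\section{The primal-dual Newton conjugate gradients iteration}\label{sec:method}

\subsection{The iteration}

The method maintains primal variables $y$ and dual variables $g$ with $\|g\|_\infty\le1$. Put
$$
r_i:=(\mu^2+y_i^2)^{1/2},\qquad u_i:=\frac{y_i}{r_i},\qquad
\theta_i:=\frac{1-g_iu_i}{r_i}>0,\qquad\Theta:=\mathrm{diag}(\theta).
$$
At the minimizer of $f_c^\mu$, the dual variables satisfy $r_ig_i=y_i$. Linearizing this relation, together with stationarity in $y$, leads to the Newton matrix and the preconditioner
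$$
B:=c\Theta+I-M,\qquad N:=c\Theta+I .
$$
One iteration is shown in Figure~\ref{fig:step}. For square $W$ it is the iteration of \cite{DFG} in rotated coordinates, and $N$ is their preconditioner with shift $\rho=1$.

\begin{figure}[ht]
\hrule\medskip
\begin{enumerate}
\item Starting from zero, apply one or more PCG iterations with preconditioner $N$ to the system $Bd=-\nabla f_c^\mu(y)$. Call the result $d$.
\item Set $\tilde g:=u+\Theta d$ and replace $g$ by $P(\tilde g)$.
\item Choose any $\alpha\in[1/3,1]$ and replace $y$ by $y+\alpha d$.
\end{enumerate}
\hrule
\caption{One iteration of pdNCG.}\label{fig:step}
\end{figure}

The rule for $\alpha$ is arbitrary. The experiments in \cite{DFG} allow ten backtracking reductions by the factor $0.9$. Since $0.9^{10}>1/3$, that rule is covered if the last trial is always accepted. A gradient and a PCG iteration each cost one product with each of $A,A\T,W,W\T$, plus $O(l)$ operations.

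\subsection{A componentwise form}

Let $z:=y+d$, let $\xi:=Bd+\nabla f_c^\mu(y)$ be the PCG residual, and define $v:=z+c\tilde g$. By \eqref{quadgrad}, $\xi=c\tilde g+(I-M)(z-\bar y)-\bar e$. Hence
\begin{equation}\label{input}
v=\bar y+\bar e+M(z-\bar y)+\xi .
\end{equation}
On the other hand, $\theta_iy_i=u_i-g_iu_i^2$ gives $\tilde g_i=g_iu_i^2+\theta_iz_i$, and therefore
\begin{equation}\label{scalar}
z_i=\frac{v_i-cg_iu_i^2}{1+c\theta_i}=y_i+\frac{v_i-cu_i-y_i}{1+c\theta_i},
\qquad
\tilde g_i=\frac{v_i-z_i}{c}=\frac{\theta_iv_i+g_iu_i^2}{1+c\theta_i}.
\end{equation}
Thus pdNCG consists of $l$ scalar recursions with inputs $v_i$. Apart from the common step length, they interact only through the last two terms of \eqref{input}. We show next that these terms are small.

\section{Preconditioning}\label{sec:prec}

The difference $N-B=M$ may have a large norm, but it is small on nearly sparse vectors. It is therefore enough that few entries of $N^{-1}$ are of appreciable size. An entry is small if $|y_i|\ll c$ and $|g_i|$ is away from one. We measure the failure of this condition by the vector
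\begin{equation}\label{w}
w:=|y-\bar y|+c\,\one_{\{i\,:\,|g_i|>3/10\}} .
\end{equation}

\begin{theorem}\label{thm:prec}
Assume \eqref{params} and $\np w\le Kc\sqrt s$, where $K\ge1$ and $\gamma:=8K\delta\le1/5$. Then all eigenvalues of $N^{-1}B$ lie in $[1-\gamma,1+\gamma]$. After $j\ge1$ PCG iterations,
\begin{equation}\label{residual}
\ns\xi\le\big(\tfrac52\gamma\big)^j\ns{\nabla f_c^\mu(y)}\le3K\big(\tfrac52\gamma\big)^jc\sqrt s
\end{equation}
and
\begin{equation}\label{coupling}
\ns{v-\bar y-\bar e}\le110K^2\delta\,c\sqrt s .
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar y_i=0$. If $|g_i|>3/10$, then $N_{ii}^{-1}\le1\le w_i/c$. Otherwise $\theta_i\ge7/(10r_i)$ and $N_{ii}^{-1}\le\frac{10}{7}(w_i+\mu)/c$. It follows that
$$
\mathrm{trace}\,N^{-1}\le s+\tfrac{10}{7}\big(K+\tfrac12\big)s\le4Ks .
$$
Split any $p$ into its $s$ largest entries and a remainder, whose entries are at most $\ns p/\sqrt s$. As $N_{ii}^{-1}\le1$, the trace bound gives
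\begin{equation}\label{Ninv}
\np{N^{-1}p}\le(2+2\sqrt K+4K)\ns p\le8K\ns p .
\end{equation}
By Lemma~\ref{lem:rip}, the operator norm of $MN^{-1}$ with respect to $\ns\cdot$ is at most $\gamma$. The matrix $BN^{-1}=I-MN^{-1}$ is similar to $N^{-1}B$ and has real eigenvalues, so the first claim follows.

The PCG residual is
$$
\xi=\prod_{t=1}^j\big(I-\tau_t^{-1}BN^{-1}\big)\nabla f_c^\mu(y),
$$
where the $\tau_t$ are Ritz values and lie between the extreme eigenvalues \cite{LS}. (If PCG terminates earlier, then $\xi=0$.) Each factor equals $((\tau_t-1)I+MN^{-1})/\tau_t$ and has operator norm at most $2\gamma/(1-\gamma)\le\frac52\gamma\le\frac12$. By \eqref{quadgrad} and \eqref{small},
$$
\ns{\nabla f_c^\mu(y)}\le c\sqrt s+(1+\delta)Kc\sqrt s+\tfrac18c\sqrt s\le3Kc\sqrt s .
$$
This proves \eqref{residual}, and in particular $\ns\xi\le60K^2\delta c\sqrt s$.

Finally, $(I-MN^{-1})Nd=\xi-\nabla f_c^\mu(y)$ gives $\ns{Nd}\le6Kc\sqrt s$. By \eqref{Ninv}, $\np d\le48K^2c\sqrt s$, so $\np{z-\bar y}\le49K^2c\sqrt s$. Substitution in \eqref{input} yields \eqref{coupling}.
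\end{proof}

Theorem~\ref{thm:prec} does not require $y$ to be near the minimizer on any scale related to $\mu$. It also covers the usual stopping test $\|\xi\|_2\le\eta\|\nabla f_c^\mu(y)\|_2$ with $0<\eta<1$. Since $\|\xi\|_2\le\sqrt{l/s}\,\ns\xi$, this test is met within $\lceil\log_2(\sqrt{l/s}/\eta)\rceil$ iterations. It remains to keep $\np w$ of order $c\sqrt s$ during the whole run.

\section{Continuation}\label{sec:cont}

\subsection{The framework}

Let $T_0\ge19$ be the absolute integer from Lemma~\ref{lem:quiet} below, and fix an integer $T\ge T_0$. A \emph{stage} with parameters $(c,\mu,\mu')$, where $0<\mu'\le\mu$, consists of $T$ iterations with $(c,\mu)$ followed by $T$ iterations with $(c,\mu')$. We call it \emph{admissible} if \eqref{params} holds together with at least one of
$$
\mbox{(A)}\quad\mu'\le c\,(\mu/c)^{3/2},
\qquad\qquad
\mbox{(B)}\quad T\ge T_0+\log\log(3c/\mu).
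$$
Condition (B) permits the customary choice $\mu'=\mu$. Condition (A) permits $T=T_0$. Figure~\ref{fig:cont} shows the framework. The smoothing parameters of different stages need not be related.

\begin{figure}[ht]
\hrule\medskip
\begin{enumerate}
\item Set $y=g=0$. Choose $c_0\ge\|b\|_2/\sqrt q$ and $c_{j+1}\in[c_j/10,\,c_j]$.
\item For $j=0,1,\dots$, perform an admissible stage with $c=c_j$, starting from the current $(y,g)$.
\end{enumerate}
\hrule
\caption{The continuation scheme.}\label{fig:cont}
\end{figure}

\subsection{A single component}\label{sec:single}

We now study one recursion \eqref{scalar} with arbitrary inputs. Dividing $y,z,v$ and the smoothing parameters by $c$, we take $c=1$. In this subsection a subscript counts iterations. The smoothing parameter $\mu_k$ at iteration $k$ satisfies $\mu_k\le\mu\le1$, and
\begin{align}
z_k&=\frac{v_k-g_ku_k^2}{1+\theta_k}=y_k+\frac{v_k-u_k-y_k}{1+\theta_k},
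& y_{k+1}&=(1-\alpha_k)y_k+\alpha_kz_k,\label{zrec}\\
\tilde g_k&=v_k-z_k=\frac{\theta_kv_k+g_ku_k^2}{1+\theta_k},
& g_{k+1}&=P(\tilde g_k).\label{grec}
\end{align}
The recursion is invariant under a simultaneous change of all signs. From $1-u_k^2=\mu_k^2/r_k^2$ we get
\begin{equation}\label{theta}
\frac{\mu_k^2}{2r_k^3}\le\theta_k\le\frac2{r_k},
\qquad\mbox{and}\qquad
\theta_k=\frac{1-u_k}{r_k}\le\frac{\mu_k^2}{r_k^3}\quad\mbox{if }g_k=1,\ y_k\ge0 .
\end{equation}

Suppose that all inputs satisfy $|v_k-a|\le\zeta$. Define $w_k:=|y_k-a|+1$ if $|g_k|>3/10$, and $w_k:=|y_k-a|$ otherwise. The first expression in \eqref{zrec} gives $|z_k|\le|a|+\zeta+1$. The second shows that $y_{k+1}$ lies between $y_k$ and $v_k-u_k$. Hence
\begin{align}
|y_k-a|&\le(2/3)^k|y_0-a|+2|a|+1+\zeta,\label{crude}\\
|y_k-a|&\le\max\{|y_0-a|,\,1+\zeta\}.\label{bounded}
\end{align}

\begin{lemma}\label{lem:quiet}
There is an absolute integer $T_0\ge19$ with the following property. If $a=0$ and $\zeta\le1/4$, then $w_k\le3w_0+15\mu$ for all $k$, and $w_k\le w_0/100+15\mu$ for $k\ge T_0$.
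\end{lemma}

\begin{proof}
By \eqref{grec}, $\tilde g_k$ is a convex combination of $v_k$ and $g_ku_k^2$. So the projection is inactive, and $|g_k|\le3/10$ implies $|g_{k+1}|\le3/10$. In that case
$$
|z_k|\le\frac{1/4+3/10}{7/10}\,r_k\le\tfrac45(|y_k|+\mu),
\qquad\mbox{and so}\qquad
|y_{k+1}|\le\tfrac{14}{15}|y_k|+\mu .
$$
This proves the lemma if $|g_0|\le3/10$.

Let $|g_0|>3/10$, so that $w_0=|y_0|+1$. The first claim follows from \eqref{bounded}. By \eqref{crude}, $w_k\le(2/3)^kw_0+9/4$, which gives the second claim if $w_0\ge450$.

Let $w_0<450$, so that $|y_k|\le450$ for all $k$. By the geometric decay above, it suffices to show that $|g_J|>3/10$ is possible only for $J\le C$. Suppose, by symmetry, that $g_J>3/10$. Then $g_k>3/10$ for all $k\le J$, and
$$
z_k=v_k-g_{k+1}\in[-5/4,-1/20]\qquad(k<J).
$$
The distance from $y_k$ to this interval shrinks by the factor $2/3$ at each iteration. Thus $y_k\in[-2,0]$ after an absolute number of iterations. From then on $\theta_k\ge1/r_k\ge1/3$, and \eqref{grec} gives $g_{k+1}-\frac14\le\frac34(g_k-\frac14)$. Ten such iterations would bring $g_k$ below $3/10$.
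\end{proof}

The delicate case is a component which should be large but is currently of order $\mu$. The curvature of order $1/\mu$ then prevents it from moving. This is where admissibility is used.

\begin{lemma}\label{lem:grow}
Let $a$ be arbitrary and $\chi:=1+\zeta$. Then $w_k\le w_0+2\chi$ for all $k$. At the end of a stage satisfying \textup{(A)} or \textup{(B)},
$$
w_{2T}\le w_0/20+202\chi .
$$
\end{lemma}

\begin{proof}
The first claim follows from \eqref{bounded}. By \eqref{crude}, $w_{2T}\le w_0/40+2|a|+2\chi$. This suffices unless $|a|>100\chi$ and $w_0<80|a|$. Assume both, with $a>0$. Then $v_k-1\ge0.99a\ge99$, and
\begin{equation}\label{zlow}
z_k\ge\frac{0.99a}{1+\theta_k}\ge\frac{0.99a\,r_k}{r_k+2}>0 .
\end{equation}

We first show that the sign becomes correct. If $y_k<0$, then $y_{k+1}\ge\frac23y_k$. Since $y_0>-79a$, some $k\le15$ has $y_k\ge-a/5$. If $|y_k|\le a/5$, then \eqref{zlow} gives $z_k\ge4r_k$, so $y_{k+1}\ge\frac23y_k+\frac43r_k>0$. Positivity persists, and hence $y_k>0$ for $k\ge16$.

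Next we show that $y_{T+1}>2$. Once $y_k>2$, this inequality persists because $v_k-u_k\ge99$. Let $k\ge17$ and $y_k\le2$. Then $z_{k-1}\le3y_k\le6$, so $\tilde g_{k-1}>1$ and $g_k=1$. By \eqref{theta} and \eqref{zlow},
\begin{equation}\label{cubic}
y_{k+1}\ge\frac{z_k}{3}\ge\frac{33}{1+\mu_k^2/r_k^3}\ge16\min\Big\{1,\frac{r_k^3}{\mu_k^2}\Big\}.
\end{equation}
Suppose that $y_{T+1}\le2$, so that \eqref{cubic} holds for $17\le k\le T$. Under (A), the case $k=T-1$ gives $y_T\ge\mu$. Then $r_T^3\ge\mu^3\ge(\mu')^2$, and $y_{T+1}\ge16$, a contradiction. Under (B), iteration of \eqref{cubic} gives $y_{18+j}\ge16^{3^j}\mu$ for $18+j\le T$. The choice $j=\lceil\log\log(3/\mu)\rceil$ is allowed and gives $y_{18+j}\ge3$, again a contradiction.

For $k\ge T+1$ we now have $\theta_k\le1$. By \eqref{zrec}, $y_{k+1}$ is then a convex combination of $y_k$ and $v_k-u_k$, with weight at least $1/6$ on the latter. So $\max\{|y_k-a|-\chi,0\}$, which is at most $w_0$ by \eqref{bounded}, shrinks by the factor $5/6$ in each of the last $T-1\ge17$ iterations. As $(5/6)^{17}<1/20$, we get $w_{2T}\le w_0/20+2\chi$.
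\end{proof}

\subsection{Complexity of recovery}

\begin{theorem}\label{thm:main}
There are absolute constants $\delta_0>0$ and $C$ such that the following holds. Let $WW\T=I$, $T\ge T_0$ and $\delta\le\delta_0/\sqrt T$. Run the scheme of Figures~\ref{fig:step} and~\ref{fig:cont}. Then throughout every stage, including its final point,
$$
\mathrm{spec}(N^{-1}B)\subset[1-C\delta,\,1+C\delta]
\qquad\mbox{and}\qquad
\|Wy-\tilde x\|_2\le C\,c\sqrt q,
$$
where $c$ is the parameter of that stage.
\end{theorem}

\begin{proof}
Put $K_0:=20500$, $K:=3K_0+25$ and $\delta_0:=1/(1760K^2)$. Within a stage, let $w^k$ be the vector \eqref{w} after $k$ iterations. We claim that
\begin{equation}\label{invariant}
\np{w^0}\le K_0c\sqrt s,\qquad \np{w^k}\le Kc\sqrt s\quad(0\le k\le2T).
\end{equation}

In the first stage $w^0=|\bar y|$. By \eqref{adjoint},
$$
(1-\delta)\|\bar y\|_2^2\le\bar y\T(I-M)\bar y=\bar y\T(W\T A\T b-\bar e)
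\le\|\bar y\|_2\big(\sqrt{1+\delta}\,\|b\|_2+\ns{\bar e}\big).
$$
The choice of $c_0$ and \eqref{small} give $\np{\bar y}\le2\|\bar y\|_2\le4c_0\sqrt s$.

Now take any stage with $\np{w^0}\le K_0c\sqrt s$. Let $1\le J\le2T$, and assume that $\np{w^k}\le Kc\sqrt s$ for $k<J$. Theorem~\ref{thm:prec} applies to these iterations. Put $\zeta:=\max_{k<J}|v^k-\bar y|$. By \eqref{norms}, \eqref{small} and \eqref{coupling},
\begin{equation}\label{window}
\ns\zeta\le\tfrac18c\sqrt s+110K^2\sqrt{2T}\,\delta\,c\sqrt s\le\tfrac14c\sqrt s .
\end{equation}
Thus fewer than $s$ entries of $\zeta$ exceed $c/4$. Let $S$ consist of these indices and the support of $\bar y$, and put $\chi:=(c\one+\zeta)\one_S$. Then $|S|\le2s$ and $\np\chi\le5c\sqrt s$.

Apply Lemma~\ref{lem:grow} with $a=\bar y_i/c$ for $i\in S$, and Lemma~\ref{lem:quiet} for $i\notin S$. This gives $w^J\le3w^0+2\chi+15\mu\one$, and by \eqref{small},
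$$
\np{w^J}\le(3K_0+25)c\sqrt s=Kc\sqrt s .
$$
By induction this holds for all $J\le2T$. For $J=2T$ the same lemmas give $w^{2T}\le w^0/20+202\chi+15\mu\one$, so
$$
\np{w^{2T}}\le(K_0/20+1025)\,c\sqrt s=K_0\,\frac{c}{10}\sqrt s .
$$
The next value of $c$ lies in $[c/10,c]$, and lowering $c$ does not increase $w$. This proves \eqref{invariant} for all stages.

The spectral bound now follows from Theorem~\ref{thm:prec}. Finally, $W\tilde y=\tilde x$, so $\|Wy-\tilde x\|_2\le\np{y-\tilde y}\le Kc\sqrt s+2\nu\le Cc\sqrt q$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $WW\T=I$, $\delta\le\delta_0/\sqrt{T_0}$, $b\ne0$ and $0<\varepsilon\le1/2$. Use $T=T_0$, stages of type \textup{(A)} and one PCG iteration per step. With suitable $c_j$, determined by $q,\nu,\|b\|_2$ and $\varepsilon$, the method finds $x=Wy$ with
$$
\|x-\tilde x\|_2\le C\Big(\|e\|_2+\frac{\sigma_q(W\T\tilde x)}{\sqrt q}+\varepsilon\|b\|_2\Big)
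$$
after $O(\log(1/\varepsilon))$ Newton steps and $O(\log(1/\varepsilon))$ products with $A,A\T,W,W\T$. All constants are absolute.
\end{corollary}

\begin{proof}
Take $c_j=\max\{10^{-j}\|b\|_2,\,20\nu\}/\sqrt q$ for $0\le j\le\lceil\log_{10}(1/\varepsilon)\rceil$.
\end{proof}

A concrete choice of type (A) is $\mu=cq/l$ and $\mu'=c(q/l)^{3/2}$. If instead $\mu'=\mu$ and $c/\mu\le\Lambda$ in all stages, with $\Lambda\ge16$, then Theorem~\ref{thm:main} gives $O(\log\log\Lambda\cdot\log(1/\varepsilon))$ steps. The requirement on $\delta$ is then stronger by a factor of order $\sqrt{\log\log\Lambda}$.

For any fixed $W$, a rescaled random partial cosine transform with random column signs satisfies the hypothesis of Corollary~\ref{cor:main} with high probability once $m\ge q\,\mathrm{polylog}(l)$ \cite{CENR,KW}. If $W$ and $W\T$ can be applied in $O(l\log l)$ operations, the total cost is $O(l\log l\cdot\log(1/\varepsilon))$.

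\begin{remark}[Images with sparse gradients]
A guarantee of the total-variation type studied in \cite{NW} follows by taking $W$ to be the Haar basis of a $p\times p$ image, with $p\ge2$ a power of two. This does not minimize the total variation. A wavelet on a dyadic square of side $t$ has entries $\pm1/t$ and is odd under a reflection of that square. Pairing mirror pixels bounds its coefficient by half the sum of $|\nabla\tilde x|$ over the square. Each pixel lies in the support of $3\log_2p$ wavelets. Discard the constant and the wavelets that meet the $q_0$ pixels of largest gradient. The remaining coefficients have $\ell_1$-norm at most $\frac32\log_2p\cdot\sigma_{q_0}(|\nabla\tilde x|)$. Hence, if the hypotheses hold with $q=4q_0\log_2^2p$, the middle term in Corollary~\ref{cor:main} is at most $\sigma_{q_0}(|\nabla\tilde x|)/\sqrt{q_0}$.
\end{remark}

\section{Accurate minimization}\label{sec:min}

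Theorem~\ref{thm:main} resolves the signal to within $O(c\sqrt q)$. To approximate the minimizer of $f_c$ more accurately, we must also handle components whose inputs are arbitrarily close to the threshold $\pm c$. We use the normalization of Subsection~\ref{sec:single} once more.

\begin{lemma}\label{lem:fine}
Let $\alpha_k=1$ and $|v_k-a|\le\zeta$ for $0\le k<J$, where $J\ge2T$. Suppose that the first $2T$ iterations form a stage satisfying \textup{(A)}, and that $\mu_k\le\mu$ afterwards. Put $y^*:=a-P(a)$ and $\omega:=\zeta+\mu^{2/3}$. Then
$$
|y_J-y^*|\le\tfrac14|y_1-y^*|+30\omega .
$$
\end{lemma}

\begin{proof}
By symmetry let $a\ge0$, so $y^*=\max\{a-1,0\}$. Let $x_k$ be the distance from $y_k$ to the interval $I_*:=[0,y^*]$. We first prove
\begin{equation}\label{excess}
x_{k+1}\le\tfrac89x_k+3\omega\qquad(k\ge1).
\end{equation}
For $k\ge1$ we have $g_k=P(v_{k-1}-y_k)$. Let $F(y):=a-P(a-y)$, which is the projection of $y$ onto $[a-1,a+1]$. Then $|v_k-g_k-F(y_k)|\le2\zeta$. By \eqref{theta},
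$$
\frac{1-u_k^2}{1+\theta_k}\le\min\Big\{\frac{\mu_k^2}{r_k^2},\,2r_k\Big\}\le2\mu^{2/3}.
$$
Thus \eqref{zrec} shows that $y_{k+1}$ is within $2\omega$ of $\hat y:=F(y_k)/(1+\theta_k)$.

The map $F$ is nonexpansive and sends $I_*$ to $y^*$. Since $0\in I_*$, it follows that $\mathrm{dist}(\hat y,I_*)\le x_k$. This proves \eqref{excess} when $x_k\le2\omega$. When $x_k>2\omega$, we show that $\mathrm{dist}(\hat y,I_*)\le\frac89x_k$.

Suppose first that $y_k=y^*+x_k$. Then $0\le F(y_k)\le\min\{y_k,y^*+2\}$, which suffices if $x_k\ge4$. If $x_k<4$, then $v_{k-1}-y_k\le1-x_k/2$ gives $g_k\le1-x_k/2$. Therefore $1-g_ku_k\ge\min\{1,x_k/2\}\ge x_k/4$. As $r_k\le2y_k$, we obtain $\theta_k\ge x_k/(8y_k)$ and
$$
0\le\hat y\le y_k-\frac{x_ky_k}{8y_k+x_k}\le y^*+\tfrac89x_k .
$$
Suppose next that $y_k=-x_k$. Then $-\min\{x_k,1\}\le F(y_k)\le y^*$, which suffices if $x_k\ge2$. If $x_k<2$, then $g_k\ge0$ gives $\theta_k\ge1/r_k\ge1/3$, so the distance is at most $\frac34x_k$.

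This proves \eqref{excess}. Hence $x_J\le\frac14|y_1-y^*|+27\omega$, and the lemma follows if $y^*\le2\omega$.

Let $y^*>2\omega$ and put $\beta:=y^*-\zeta>\omega$. It remains to show that $y_J\ge\beta-8\omega$. Since $v_k\ge1+\beta$, the two expressions in \eqref{zrec} give
$$
y_{k+1}\ge\frac{\beta}{1+\theta_k}>0,\qquad y_{k+1}\ge\min\{y_k,\beta\}.
$$
We may therefore assume that $0<y_k<\beta$ for $1\le k\le T+1$. For these $k$ we have $g_k=1$ and $1-u_k=\theta_kr_k$. Consequently
$$
y_{k+1}\ge y_k+\frac{\beta-y_k+\theta_kr_k}{1+\theta_k}\ge\min\{\beta,r_k\}.
$$
Taking $k=T-1$ gives $y_T\ge\mu$. By (A) and \eqref{theta}, $\theta_T\le1$, so $y_{T+1}\ge\beta/2$. Then $\theta_{T+1}\le8\mu^2/\beta^3$, and
$$
y_{T+2}\ge\beta-8\mu^2/\beta^2\ge\beta-8\omega .
$$
This lower bound persists up to $k=J$.
\end{proof}

\begin{theorem}\label{thm:min}
Assume the hypotheses of Theorem~\ref{thm:main} with $T=T_0$, and let $0<\varepsilon\le1/2$. Suppose that the continuation has reached the value $c$. Repeat a stage of type \textup{(A)} with this $c$ and with $\mu\le\varepsilon^{3/2}cq/l$, using unit steps and at least $\log_2(1/\varepsilon)$ PCG iterations per step. After $\lceil\log_2(1/\varepsilon)\rceil$ repetitions, every minimizer $y_c$ of \eqref{balanced} satisfies
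$$
\|y-y_c\|_2\le C\varepsilon\,c\sqrt q,\qquad f_c(y)-f_c(y_c)\le C\varepsilon\,c^2q .
$$
\end{theorem}

\begin{proof}
We begin with a standard bound on $h:=y_c-\bar y$. From $f_c(y_c)\le f_c(\bar y)$,
$$
\tfrac12h\T(I-M)h+c\|h\|_1\le\bar e\T h+2c\sqrt s\|h\|_2 .
$$
By Lemma~\ref{lem:rip} and \eqref{small}, this implies
$$
\tfrac12h\T(I-M)h+\tfrac78c\|h\|_1\le\tfrac{17}{8}c\sqrt s\|h\|_2 .
$$
Hence $\np h\le4\|h\|_2$ and $h\T(I-M)h\ge(1-16\delta)\|h\|_2^2\ge\frac12\|h\|_2^2$. It follows that $\np h\le34c\sqrt s$.

Put $v^*:=\bar y+\bar e+Mh$. By \eqref{quadgrad}, optimality of $y_c$ means that $y_c=v^*-cP(v^*/c)$. For unit steps, \eqref{input} gives
\begin{equation}\label{diff}
v^k-v^*=M(y^{k+1}-y_c)+\xi^k .
\end{equation}

Consider $J$ consecutive iterations, with $2T\le J<4T$, counted from the start of a repetition. Let $E_k:=\np{y^k-y_c}$. The bounds \eqref{invariant} hold throughout, so each $v^k$ satisfies \eqref{coupling}, and so does $v^*$. The argument for \eqref{window}, now with at most $4T$ vectors, gives a set $S$ with $|S|\le2s$ such that
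$$
|v_i^*|\le c/4\quad\mbox{and}\quad|v_i^k|\le c/4\qquad(i\notin S,\ k<J).
$$

For $i\notin S$ we have $(y_c)_i=0$. Also $g_i^1=P((v_i^0-y_i^1)/c)$, so $|g_i^1|>3/10$ implies $|y_i^1|>c/20$. Lemma~\ref{lem:quiet}, started at $k=1$, therefore gives $|y_i^J|\le\frac{21}{100}|y_i^1|+15\mu$. For $i\in S$ we apply Lemma~\ref{lem:fine} with $a=v_i^*/c$. With $\zeta:=\max_{k<J}|v^k-v^*|$, the two cases combine to
$$
|y^J-y_c|\le\tfrac14|y^1-y_c|+30(\zeta+\varepsilon c\one)\one_S+15\mu\one .
$$
By \eqref{norms}, \eqref{residual} and \eqref{diff},
$$
\ns\zeta\le2\sqrt T\Big(\delta\max_{1\le k\le J}E_k+3K\varepsilon c\sqrt s\Big).
$$
Since $240\sqrt T\delta\le1/4$ and $\np{\mu\one}\le\varepsilon c\sqrt s$, we conclude that
$$
E_J\le\tfrac12\max_{1\le k\le J}E_k+C\varepsilon c\sqrt s .
$$

Let $\bar E_t$ be the largest error from the end of the $t$-th repetition onwards. The last inequality gives $\bar E_{t+1}\le\frac12\bar E_t+C\varepsilon c\sqrt s$, and $\bar E_0\le(K+34)c\sqrt s$. After the stated number of repetitions, $\np{y-y_c}\le C\varepsilon c\sqrt s$. Finally, the gradient \eqref{quadgrad} at $y_c$ has entries of magnitude at most $c$, so
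$$
f_c(y)-f_c(y_c)\le2c\|y-y_c\|_1+\np{y-y_c}^2\le C\varepsilon c^2q . \qedhere
$$
\end{proof}

For an orthonormal basis $W$, Theorem~\ref{thm:min} concerns problem \eqref{analysis} itself. With $c_j$ reduced tenfold per stage, the whole run takes $O(1+\log(c_0/c)+\log(1/\varepsilon))$ Newton steps and $O(1+\log(c_0/c)+\log^2(1/\varepsilon))$ matrix-vector products.

\section{The role of the dual variables}\label{sec:dual}

Two classical methods differ from pdNCG only in the vector $g$ used to form $\Theta$. The choice $g=0$ gives reweighted least squares, also called lagged diffusivity \cite{VO}, and $g=u$ gives the primal Newton method. The next result shows that neither satisfies Theorem~\ref{thm:main}, and that pdNCG has a doubly logarithmic cost when $\mu$ is fixed.

\begin{proposition}\label{prop:lower}
Let $A=W=I$, so that $\delta=0$, and start from $y=0$. In \textup{(i)} and \textup{(ii)}, let $b_1=1$ and $c\ge1/R$ at all iterations, for a fixed $R\ge1$.
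\begin{enumerate}
\item[\textup{(i)}] With a constant $\mu\le1/16$, pdNCG needs at least $\log_3\log(1/\mu)-O_R(1)$ iterations to bring the first component up to $1/2$.
\item[\textup{(ii)}] With $g=0$ and all smoothing parameters at most $\mu$, at least $\log(1/(2\mu))/\log(R+1)$ iterations are needed for this.
\item[\textup{(iii)}] Let $b=\beta\one$ with $0<\beta\le c/10$, and let $\mu\le c/10$. Repeat the stage $(c,\mu,\mu')$ with $g=u$ and unit steps. If $\mu'$ is small enough, then $\|y\|_2\ge c\sqrt l/2$ from iteration $T+1$ onwards.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $B=N$, so PCG is exact and $v=b$. We follow one component.

(i) By \eqref{scalar} and \eqref{theta}, $|z_k|\le(R+1)/\theta_k\le2(R+1)r_k^3/\mu^2$. Thus $t_k:=r_k/\mu$ satisfies $t_0=1$ and $t_{k+1}\le(2R+3)t_k^3$. It follows that $t_k\le(2R+3)^{3^k/2}$, whereas $y_k\ge1/2$ requires $t_k\ge1/(2\mu)$.

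(ii) Now $\theta_k=1/r_k$ and $|z_k|\le R(|y_k|+\mu)$. Hence $|y_k|+\mu\le(R+1)^k\mu$.

(iii) Scale to $c=1$. The function $y+y/(\mu^2+y^2)^{1/2}-\beta$ is increasing and concave for $y\ge0$. Newton's method therefore approaches its root monotonically from the left, and $y_T>0$. As $\mu'\to0$, we have $u_T\to1$ and $\theta_T\to0$, so $y_{T+1}\to\beta-1$. Whenever $|y_k|\ge1/2$, we have $|u_k|^3\ge0.94$ and $\theta_k=\mu_k^2/r_k^3\le0.08$. Then \eqref{zrec} gives $|y_{k+1}|\ge0.84/1.08>1/2$.
\end{proof}

In (iii), take $\tilde x=0$, $\mu\le cq/l$ and $\beta$ so small that \eqref{params} holds. For small $\mu'$ the stages are admissible. On the same data and the same schedule, pdNCG has error $O(c\sqrt q)$, while the primal Newton method has error at least $c\sqrt l/2$.

\section{Conclusions}

Under a restricted isometry condition with a small absolute constant, pdNCG with step lengths bounded below solves the balanced CS problem for any tight frame in a dimension-free number of Newton steps. A diagonal preconditioner is effective during the entire run. The dual variables keep the curvature large on components that should vanish and remove it on those that should grow, so lowering the smoothing parameter speeds the method up. The proofs rely on the componentwise form \eqref{scalar}, which is unavailable for total variation and for \eqref{analysis} with a redundant dictionary. Whether comparable bounds hold for those objectives is not settled here.

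\end{document}
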